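\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{Optimal Coverage Error Rates Of Adjusted Blockwise\\ Empirical Likelihood With Non-Random Tuning\\ For Gaussian Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adjusted blockwise empirical likelihood adds a pseudo observation to the block means of a time series. Wang and Polonik stated that a suitable tuning parameter gives coverage error $O(n^{-5/6})$ at block length $n^{1/3}$. We study how small the error can be for the mean of a $q$-dimensional stationary Gaussian series with separable covariance, short memory, and a nonzero constant $B$ in the bias of the block variance. The block length $M\to\infty$, $M=o(n)$, and the tuning parameter, of size $o(n/M)$, are non-random but may depend on the true law. The error is measured at three or more fixed levels. For non-overlapping blocks the stated rate fails: the proposed tuning gives $n^{-1/3}$, and no tuning beats $n^{-2/3}$ at that block length. Over all block lengths, the best rate with one nonnegative tuning parameter is exactly $n^{-3/2}$ if $B>0$ and $q\le24$, or $B<0$ and $q\ge25$. Otherwise it is exactly $n^{-1}$. A fixed number of pseudo observations of either sign can beat $n^{-3/2}$ if and only if $q\ge43$. Overlapping blocks whose gap divides $M$ never beat $n^{-2/3}$, and for a fixed gap the best rate is $n^{-1/2}$, with or without adjustment.
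\end{abstract}

\section{Introduction}

Empirical likelihood (Owen, 1988) yields confidence regions that are calibrated by a $\chi^2$-distribution. For independent data their coverage error is $O(n^{-1})$, and a Bartlett correction lowers it to $O(n^{-2})$ (DiCiccio, Hall and Romano, 1991). In small samples the coverage is also limited by a convex hull constraint (Tsao, 2004). Chen, Variyath and Abraham (2008) removed the constraint with one pseudo observation, and Liu and Chen (2010) showed that this point can be placed so that it performs the Bartlett correction as well. For dependent data, Kitamura (1997) introduced blockwise empirical likelihood (BEL). Zhang and Shao (2014, 2016) studied its fixed-$b$ calibration and its convex hull bound. Wang and Polonik (2019) combined blocks with a pseudo observation and called the result adjusted blockwise empirical likelihood (ABEL). Following the Bartlett correction in Kitamura (1997), their Theorem 4.1 states that ABEL has coverage error $O(n^{-5/6})$ for a tuning parameter built from population moments.

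It is natural to ask what the best block length and the best tuning parameter can achieve. For studentized means, it is well known that the bias and the variability of a block variance estimator contribute errors of order $1/M$ and $M/n$, where $M$ is the block length (G\"otze and K\"unsch, 1996; Velasco and Robinson, 2001; Sun, Phillips and Jin, 2008). Nordman, Bunzel and Lahiri (2013) noted that optimal rates and block lengths were undetermined even for BEL. Lahiri (2016) presented higher order results for BEL and tapered BEL, obtained with Chatterjee and Nordman. We have seen only the opening of that talk, and we claim no priority for the first order expansion of unadjusted BEL. Our subject is the adjustment, for which we know of no earlier lower bounds.

We answer the question for the mean of a short memory Gaussian series with separable covariance and nonzero block variance bias. This class contains the simulation model of Wang and Polonik. The tuning is non-random, as in their theorem, and it obeys their size condition. With non-overlapping blocks, their rate turns out to be unattainable at $M\asymp n^{1/3}$ and far from optimal at $M\asymp n^{1/2}$. A pseudo observation is more than a rescaling of the statistic, because it also has a second order effect. At one particular block length, the point that cancels the first order error can cancel the second order error too. The third order error then survives, and in dimensions up to $42$ no fixed number of pseudo observations removes it. With overlapping blocks even the first order error survives.

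These conclusions need the leading coefficients of an expansion to third order. We obtain them without computing cumulants, from a formula for the density of the signed root. The argument uses the dual likelihood of Mykland (1995), an auxiliary random parameter in the manner of Bickel and Ghosh (1990), and a flow of the type introduced by Moser (1965). The resulting formula is an analogue of that of Barndorff-Nielsen (1983).

Section \ref{sec:setup} fixes the model and the notation. Sections \ref{sec:non} and \ref{sec:over} treat non-overlapping and overlapping blocks. Section \ref{sec:ill} evaluates the optimal constants in an example, Section \ref{sec:con} concludes, and Section \ref{sec:proofs} contains all proofs.

\section{Adjusted blockwise empirical likelihood and its coverage error}\label{sec:setup}

Let $x_1,\dots,x_n\in\R^q$, with $q$ fixed, come from a stationary Gaussian process with mean $\theta_0$. The following conditions are in force throughout.
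\begin{enumerate}
\item[A.1] $\Cov(x_t,x_{t+h})=\gamma(h)V$, where $V$ is positive definite and $\gamma$ is a scalar autocovariance function.
\item[A.2] $\sum_h h^2|\gamma(h)|<\infty$ and $\sigma^2:=\sum_h\gamma(h)>0$.
\item[A.3] $B:=2\sigma^{-2}\sum_{h\ge1}h\gamma(h)\ne0$.
\end{enumerate}
The constant $B$ measures the bias of the block variance, since
\begin{equation}\label{eq:bias}
\sigma_M^2:=\sum_h(1-|h|/M)_+\gamma(h)=\sigma^2(1-B/M)+O(M^{-2}).
\end{equation}
The AR(1) model $x_{t+1}=\rho x_t+\epsilon_{t+1}$, with standard normal innovations and $0<|\rho|<1$, satisfies A.1--A.3 with $B=2\rho/(1-\rho^2)$.

Let $M$ be the block length and $L$ the gap between starting points. We assume that $k=M/L$ is an integer, so $k=1$ means no overlap and $L=1$ means maximal overlap. There are $Q=\lfloor(n-M)/L\rfloor+1$ blocks, with centered means
\[
T_i=\frac1M\sum_{t=1}^M(x_{(i-1)L+t}-\theta_0),\qquad \overline T=\frac1Q\sum_{i=1}^QT_i.
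\]
Observations after the last block are discarded. The number that remain is $NM$, where $N=1+(Q-1)/k$. For a fixed $J$ and $a=(a_1,\dots,a_J)\in\R^J$, we add the pseudo observations $T_{Q+j}=-a_j\overline T$. In its dual form, the ABEL ratio statistic at $\theta_0$ is
\begin{equation}\label{eq:W}
W=\frac{2N}{Q}\sup_{\nu}\sum_{i=1}^{Q+J}\log(1+\nu^\top T_i),
\end{equation}
where $\nu$ ranges over the vectors that make all arguments positive. ABEL proper has $J=1$ and $a>0$, and BEL has $a=0$. Liu and Chen (2010) and Wang and Polonik (2019) also use $J=2$ with opposite signs.

We call a non-random sequence $(M,L,a)$ \emph{admissible} if
\[
M\to\infty,\qquad M=o(n),\qquad |a|=o(n/M).
\]
It may depend on the law of the process in any way. Wang and Polonik assume all three conditions for their $\chi^2$ limit, with a stronger restriction on $M$.

Let $G$ and $g$ be the distribution function and the density of $\chi^2_q$. Fix a compact set $\mathcal X\subset(0,\infty)$ with at least three points, for instance the $90\%$, $95\%$ and $99\%$ quantiles of $G$. The coverage error is
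\[
\Delta_n=\sup_{x\in\mathcal X}|P(W\le x)-G(x)|.
\]
Thus one tuning parameter has to serve several levels, as in Theorem 4.1 of Wang and Polonik. We say that a class of admissible sequences has \emph{optimal rate} $r_n$ if every member satisfies $\liminf\Delta_n/r_n>0$ and some member satisfies $\Delta_n=O(r_n)$.

\section{Optimal rates for non-overlapping blocks}\label{sec:non}

In this section $L=M$, so that $N=Q$. We start with short blocks.

\begin{theorem}\label{thm:short}
Suppose that A.1--A.3 hold and that $(M,M,a)$ is admissible, with $M=o(n^{1/2})$.
\begin{enumerate}
\item[(i)] If $a$ is bounded, then $P(W\le x)=G(x)-Bxg(x)/M+o(1/M)$ uniformly on $\mathcal X$.
\item[(ii)] For every $a$, we have $\liminf M^2\Delta_n>0$.
\item[(iii)] If $M\asymp n^{1/3}$ and $B>0$, then $\Delta_n=O(n^{-2/3})$ for $J=1$ and some $a\sim Bn/(2M^2)$.
\end{enumerate}
\end{theorem}

Take the AR(1) model and $n=M^3$. This process is exponentially strongly mixing, has all moments, and meets the conditions of G\"otze and Hipp (1983), so Theorem 4.1 of Wang and Polonik applies to it. Their tuning parameter is $Q/n$ times a quantity that is $O(M)$, and is therefore bounded. By (i), the coverage error has exact order $n^{-1/3}$, so that theorem is false as stated. By (ii), no other admissible tuning repairs it at this block length. The missing term arises where their proof takes the variance of $\sqrt n\,\overline T$ to be the identity after normalizing the block variance. By \eqref{eq:bias}, the two variances differ by a factor $1+B/M+o(1/M)$.

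Longer blocks do much better. Define
\begin{equation}\label{eq:d}
d_1=\frac{q+2}{4},\qquad d_2=\frac{13q+38}{16},\qquad d_3=\frac{217q+926}{48},
\end{equation}
and put $a_*=\sqrt{2d_2}$ and $\beta_*=a_*-d_1$. Here $2d_1$ is the Bartlett factor for normal data. We have $\beta_*>0$ for $q\le24$ and $\beta_*<0$ for $q\ge25$.

\begin{theorem}\label{thm:one}
Suppose that A.1--A.3 hold. Consider all admissible sequences with $L=M$, $J=1$ and $a\ge0$.
\begin{enumerate}
\item[(i)] If $B>0$ and $q\le24$, or if $B<0$ and $q\ge25$, the optimal rate is $n^{-3/2}$. It is attained by
\[
M=\lfloor M_*\rfloor,\qquad M_*=\{Bn/(2\beta_*)\}^{1/2},
\]
and some $a=a_*+O(n^{-1/2})$. Moreover, $\Delta_n=o(n^{-1})$ forces $M/M_*\to1$ and $a\to a_*$.
\item[(ii)] In all other cases the optimal rate is $n^{-1}$.
\end{enumerate}
\end{theorem}

The limit $a_*$ depends only on the dimension, while the process enters $M_*$ through $B$. In every dimension, one sign of the AR(1) coefficient falls under (ii). Hence no theorem for a class that contains these models can guarantee $o(n^{-1})$ for such sequences.

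The mechanism is as follows. With $p_l=\sum_ja_j^l$, Proposition \ref{prop:fine} shows that the errors of order $Q^{-1}$, $Q^{-2}$ and $Q^{-3}$ vanish in turn when, to leading order,
\begin{equation}\label{eq:three}
p_1=d_1+\frac{BQ}{2M},\qquad p_2=2d_2,\qquad p_3=3d_3.
\end{equation}
With one point, the second equation fixes $a$ and the first then fixes $M$. With more points one may try to solve all three. The obstacle is the inequality $|p_3|\le p_2^{3/2}$.

\begin{theorem}\label{thm:many}
Suppose that A.1--A.3 hold and $L=M$, and allow $a\in\R^J$ with arbitrary signs.
\begin{enumerate}
\item[(i)] Let $q\le42$. For every fixed $J$, every admissible sequence has $\liminf n^{3/2}\Delta_n>0$. For some fixed $J$, some admissible sequence has $\Delta_n=O(n^{-3/2})$.
\item[(ii)] Let $q\ge43$. For some fixed $J$, some admissible sequence has $\Delta_n=O(n^{-2})$.
\end{enumerate}
\end{theorem}

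The upper bounds in Theorems \ref{thm:one} and \ref{thm:many} hold uniformly over all $x\ge0$. The sequences that attain them have a positive $a_j$, so they also remove the convex hull constraint.

\section{Optimal rates for overlapping blocks}\label{sec:over}

Overlap makes the block variance estimator less variable. This destroys a cancellation on which the Bartlett correction rests, and leaves an error proportional to $x^2g(x)M/n$. Pseudo observations of either sign can only enlarge that term.

\begin{theorem}\label{thm:over}
Suppose that A.1--A.3 hold and that $(M,L,a)$ is admissible, with $M/L\ge2$ an integer and $a\in\R^J$.
\begin{enumerate}
\item[(i)] For some $c>0$ and all large $n$,
\[
\Delta_n\ge c\Big(\frac Mn+\frac1{ML}\Big).
\]
In particular, $\liminf n^{2/3}\Delta_n>0$. If $B>0$, the rate $n^{-2/3}$ is attained by $M=2L\asymp n^{1/3}$, $J=1$ and some $a>0$.
\item[(ii)] If $L$ is fixed, then uniformly on $\mathcal X$, whatever the admissible $a$,
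\[
P(W\le x)=G(x)-xg(x)\Big\{\frac BM+\frac{(2q+10-x)M}{6n}\Big\}+o\Big(\frac1M+\frac Mn\Big).
\]
The optimal rate is $n^{-1/2}$, and it is attained by $M\asymp n^{1/2}$ and $a=0$.
\end{enumerate}
\end{theorem}

For the common choice $L=1$, the adjustment therefore changes neither the rate nor the leading constant.

\section{Numerical illustration}\label{sec:ill}

Table \ref{tab} evaluates $a_*$ and $M_*$ for the positive AR(1) coefficients in Table 1 of Wang and Polonik, at $n=400$. One of their choices, $a=\log(n)/2\approx3.0$, happens to be near $a_*$. We list the block length that they found best for it, among lengths up to $16$. We ran no new simulations, and their text does not specify the gap, so the agreement is only suggestive.

\begin{table}[h]
\centering
\caption{Constants of Theorem \ref{thm:one} and results reported by Wang and Polonik.}\label{tab}
\medskip
\begin{tabular}{cc|cc|cc}
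\hline
$\rho$&$q$&$a_*$&$M_*$&Reported $M$&Reported coverage at 0.90, 0.95, 0.99\\
\hline
0.2&3&3.10&6.7&6&0.90, 0.95, 0.99\\
0.5&3&3.10&12.0&13&0.91, 0.96, 1.00\\
0.5&4&3.35&12.0&11&0.88, 0.95, 1.00\\
0.8&2&2.83&22.0&16&0.88, 0.95, 1.00\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}

For Gaussian means under A.1--A.3, admissible ABEL has optimal rate $n^{-3/2}$ or $n^{-1}$ with non-overlapping blocks, and cannot beat $n^{-2/3}$ with overlapping blocks whose gap divides their length. The lower bounds constrain every general theorem whose assumptions include these processes. The upper bounds are existence results for Gaussian data, in which the tuning parameter solves an equation that involves the true law. We have not treated data-driven tuning or non-Gaussian upper bounds, and for $q\ge43$ we have not found the best rate with several pseudo observations.

\section{Proofs}\label{sec:proofs}

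Below, $X$ is standard normal in $\R^q$ with density $\phi$, the symbol $\alpha$ is a multi-index, and $\avg$ is the average over $i=1,\dots,Q$. Constants may depend on $q$, $J$, $\gamma$ and $\mathcal X$, but not on $k$. An event is \emph{negligible} if its probability is $O(N^{-p})$ for every $p$. We use the diagram formula for Gaussian cumulants, and the fact that all $L^p$ norms, $2\le p<\infty$, are equivalent on Gaussian polynomials of bounded degree (Janson, 1997).

Since $W$ is invariant under invertible linear maps, we replace $T_i$ by $Y_i=\sqrt M\sigma_M^{-1}V^{-1/2}T_i$. Then $\Cov(Y_i,Y_{i'})=\Sigma(i-i')I_q$, where $\Sigma(0)=1$ and
\[
\Sigma(i)=\frac1{M\sigma_M^2}\sum_h\gamma(h)(M-|iL-h|)_+=:(1-|i|/k)_++\psi(i).
\]
For each $h$, the numbers $(M-|iL-h|)_+$ sum over $i\in\mathbb Z$ to $kM$. They differ from $(M-|iL|)_+$ by at most $|h|$, and only for at most $4k$ values of $i$, all with $|i|\le k+|h|$. Hence
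\begin{equation}\label{eq:cov}
\sum_i\Sigma(i)=k\sigma^2/\sigma_M^2,\qquad\sum_i|\psi(i)|=O(k/M),\qquad\sum_i|i\psi(i)|=O(k^2/M).
\end{equation}
Define $\kappa$ by $N\Var(\overline Y)=\kappa I_q$. Using $\sum_i|i|(1-|i|/k)_+=(k^2-1)/3$ and $Q=kN-k+1$, we get
\begin{align}
\kappa&=\frac NQ\sum_i\Sigma(i)-\frac N{Q^2}\sum_i\min(|i|,Q)\Sigma(i)\notag\\
&=1+\frac BM+\frac1N\Big(1-\frac1k-\frac{1-k^{-2}}3\Big)+O(M^{-2}+N^{-2}).\label{eq:kappa}
\end{align}

\subsection{An expansion for all admissible sequences}

Put $v=(2k^2+1)/(3k^2)$, so that $v=1$ for $k=1$ and $v\le3/4$ for $k\ge2$. Let
\[
b_1=\frac{p_1}Q,\qquad b_2=\frac{p_2}{QN},\qquad
\eta=\kappa(1-b_1)^2-1+\frac{2+qv}{2N},\qquad\xi=b_2+\frac{1-v}{2N}.
\]
Admissibility makes $b_1$ and $b_2$ both $o(1/k)$. By \eqref{eq:kappa} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:eta}
\eta=B/M-2b_1+O(N^{-1}+M^{-2}+b_1^2),\qquad b_1^2\le Jb_2N/Q.
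\end{equation}

\begin{proposition}\label{prop:coarse}
For every admissible sequence and every $\epsilon>0$, uniformly on $\mathcal X$,
\[
P(W\le x)-G(x)=xg(x)(\xi x-\eta)+o(|\eta|+b_2)+O\{N^{-2+\epsilon}+N^{-1}(M^{-1}+|b_1|)\}.
\]
\end{proposition}

\begin{proof}
We may assume that $\epsilon$ is small. We condition on the residuals, as in Sun, Phillips and Jin (2008).

\emph{Step 1: residuals.} Write $Y_i=U_i+w_i\overline Y$, where $w_i$ is the regression coefficient. Then $U$ is independent of $\overline Y$, $\avg U_i=0$ and $\avg w_i=1$. The coefficient $w_i$ is proportional to $\sum_{i'=1}^Q\Sigma(i-i')$, so \eqref{eq:cov} gives $\max|w_i|=O(1)$ and $\avg|w_i-1|=O(1/N)$. Each coordinate of $U$ has covariance matrix $\{\Sigma(i-i')-\kappa w_iw_{i'}/N\}$, whose absolute row sums are $O(k)$. By rotation invariance we may take $\overline Y=s\mathbf e$, where $\mathbf e$ is the first unit vector and $y=Ns^2\sim\kappa\chi_q^2$ is independent of $U$.

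Let $\delta$ be the vector of the differences $\avg(w_i^lU_i^\alpha)-\E X^\alpha$ for $l+|\alpha|\le5$. Then $\E\delta=O(1/N)$. Joint cumulants of $\delta$ of order $p\ge2$ are $O(N^{1-p})$. To see this, keep a spanning tree in each connected diagram and bound the other covariances by $1$. Thus $\|\delta\|_p=O(N^{-1/2})$ for all $p$, and the third moments of $\delta$ are $O(N^{-2})$. Let $S=\avg U_iU_i^\top$. Since $\sum_i(1-|i|/k)_+^2=kv$, we have, up to $O\{N^{-2}+(MN)^{-1}\}$,
\begin{equation}\label{eq:S}
\E S_{11}-1=-1/N,\qquad\E(S_{11}-1)^2=2v/N,\qquad\E S_{1j}^2=v/N\quad(j\ge2).
\end{equation}
Also $\E|Y_i-Y_{i'}|^2=O(|i-i'|/k)$. By Kolmogorov's chaining bound, the maximum of $|Y_i|$ over $k$ consecutive indices has bounded moments of every order. Outside a negligible event, therefore, $\max|U_i|$, $y$ and $N^{1/2}|\delta|$ are at most $N^{\epsilon/8}$. We work under these bounds.

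\emph{Step 2: the statistic.} Replacing $\nu$ by $s\nu$ in \eqref{eq:W} gives
\[
W=2\sup_\nu\Big\{yF(\nu)+\frac NQ\sum_j\log\Big(1-\frac{a_jy\nu_1}N\Big)\Big\},\quad
F(\nu)=\frac{\avg\log(1+s\nu^\top U_i+s^2w_i\nu_1)}{s^2}.
\]
For $|\nu|\le2$, replacing the logarithm in $F$ by its Taylor polynomial of degree $5$ costs $O(N^{-2+\epsilon})$. The result is a polynomial $F_*(\nu;s,\delta)=\nu_1-\frac12|\nu|^2\{1+o(1)\}$.

Let $y_0=1+\max\mathcal X$. If $y>y_0$, the choice $\nu=(y_0/y)\mathbf e$ shows that $W\ge y_0-o(1)>\max\mathcal X$. If $y\le y_0$, the pseudo observations contribute $y[-b_1\nu_1-\frac12b_2y\nu_1^2\{1+o(1)\}]$ on $|\nu|\le2$. By concavity the maximizer is then $\mathbf e+o(1)$, so
\[
W=y\{\mathcal F(s,\delta,b_1)-b_2y+o(b_2)+O(N^{-2+\epsilon})\},\qquad
\mathcal F=2\max_{|\nu|\le2}(F_*-b_1\nu_1).
\]
The function $\mathcal F$ is analytic near the origin, and $\mathcal F(0,\delta,b_1)=(1-b_1)^2(S^{-1})_{11}$. Moreover,
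\[
F_*(\nu;s,0)=\nu_1-\tfrac12|\nu|^2+s^2\big(-\tfrac12\nu_1^2+\nu_1|\nu|^2-\tfrac34|\nu|^4\big)+O(s^4),
\]
which gives $\mathcal F(s,0,0)=1-s^2/2+O(s^4)$.

\emph{Step 3: inversion.} The equation $s\mathcal F^{1/2}=t$ has an analytic solution $s=t\,\mathcal T(t,\delta,b_1)^{1/2}$. It satisfies $\mathcal T(0,0,b_1)=(1-b_1)^{-2}$ and
\[
\mathcal T(t,\delta,0)=S_{11}-\sum_{j\ge2}S_{1j}^2+\frac{t^2}2+t\cdot(\text{linear in }\delta)+O(|t|^3+|\delta|^3).
\]
The map $y\mapsto y\mathcal F$ has derivative $1+o(1)$ on $(0,y_0]$. With $t=(x/N)^{1/2}$, the event $W\le x$ thus lies between the two events
\[
y\le x\mathcal T+b_2x^2\pm\{o(b_2)+O(N^{-2+\epsilon})\},
\]
where the error bounds are non-random.

We integrate over $y$ and expand $G(x\mathcal T/\kappa)$ to degree three in $(t,\delta)$. The remainder has expectation $O(N^{-2})$. The function $\mathcal T$ is invariant under $(t,U)\mapsto(-t,-U)$, and $U$ is symmetric, so odd powers of $t$ drop out of the expectation. The other cubic terms have expectation $O(N^{-2})$. The terms of degree one and two have expectation $O(1/N)$, and their coefficients change by $O(|\kappa-1|+|b_1|)$ if we set $\kappa=1$ and $b_1=0$. By \eqref{eq:S}, up to the stated errors,
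\[
P(W\le x)=G\Big(\frac x{\kappa(1-b_1)^2}\Big)+\frac{xg(x)}N\Big\{\frac x2-1-(q-1)v\Big\}+\frac{vx^2g'(x)}N+b_2x^2g(x).
\]
It remains to use $xg'(x)=g(x)(q-2-x)/2$ and to linearize the first term, at a cost of $O(\eta^2+N^{-2})$.
\end{proof}

\subsection{A third order expansion for non-overlapping blocks}

Let $k=1$, and put $A=1+Q/M+|a|$ and $\beta=Q(\kappa-1)/2$. By \eqref{eq:kappa},
\begin{equation}\label{eq:beta}
\beta=\frac{BQ}{2M}+O\Big(\frac Q{M^2}+\frac1Q\Big).
\end{equation}
Define $e_1=d_1+\beta-p_1$, $e_2=d_2-p_2/2$ and $e_3=d_3-p_3/3$, and
\[
c_1=e_1,\qquad c_2=e_2+\tfrac12e_1(e_1-1),\qquad
c_3=e_3-e_2+e_1\big(e_2-\tfrac12-\tfrac12e_1+\tfrac16e_1^2\big).
\]
Let $\mu_l=q(q+2)\cdots(q+2l-2)$ and $\pi_l(x)=\sum_{j=1}^l(\mu_l/\mu_j)x^j$, with $\mu_0=1$ and $\pi_0=0$.

\begin{proposition}\label{prop:fine}
Let $k=1$ and $A\le Q^{\epsilon_0}$, where $\epsilon_0=10^{-4}$. There are numbers $C_l=c_l+O(A^{300}/Q)$, continuous in $a$, such that uniformly in $x\ge0$ and in $a$,
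\[
P(W\le x)=G(x)-2g(x)\sum_{l=1}^3C_lQ^{-l}\pi_l(x)+O(A^4Q^{-4}).
\]
\end{proposition}

\begin{proof}
Let $m=100$, and let $\lg$ denote the Taylor polynomial of degree $m$ of $\log(1+\cdot)$.

\emph{Step 1: a transport map.} For $\lambda,x\in\R^q$ with $|\lambda|(1+|x|)$ small, solve
\[
\dot y_t=\frac{\lambda}{1+t\lambda^\top y_t},\qquad y_0=x.
\]
The function $(1+t\lambda^\top y)\phi(y)$ satisfies the continuity equation of this flow, because $\lambda^\top y\,\phi+\lambda^\top\nabla\phi=0$. Hence $(1+\lambda^\top y_1)\phi(y_1)\det(\partial y_1/\partial x)=\phi(x)$. Also $y_1=x+\lambda\chi(\lambda^\top x,|\lambda|^2)$, with $\chi$ analytic near $(0,0)$.

Let $\tau_\lambda(x)$ be the Taylor polynomial of $y_1$ of degree $m$ in $\lambda$. It is a polynomial in $(\lambda,x)$, equivariant under orthogonal maps. For $|\lambda|(1+|x|)$ small, we have $\tau_\lambda(x)=x+O(|\lambda|)$, $\tau_\lambda'(x)=I+O(|\lambda|^2)$ and
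\begin{equation}\label{eq:tr}
\{1+\lambda^\top\tau_\lambda(x)\}\,\phi(\tau_\lambda(x))\det\tau_\lambda'(x)
=\phi(x)\big[1+O\{|\lambda|^{m+1}(1+|x|)^{m+1}\}\big].
\end{equation}
A change of variables on $|x|\le|\lambda|^{-1/2}$ now shows that, for each polynomial $\mathcal P$,
\begin{equation}\label{eq:mom}
\E\mathcal P(\tau_\lambda(X))=\E\{(1+\lambda^\top X)\mathcal P(X)\}+O(|\lambda|^{m+1}).
\end{equation}
In particular $\E\tau_\lambda(X)=\lambda$ exactly, since the left side has degree at most $m$.

\emph{Step 2: finitely many statistics.} Let $\Sigma$ be the matrix $\{\Sigma(i-i')\}$, and $K=I-\Sigma^{-1}$. The density of $Y$ is $\mathcal L(Y)\prod\phi(Y_i)$, where
\[
\log\mathcal L=-\frac q2\log\det\Sigma+\frac12\sum_{i,i'}K_{ii'}Y_i^\top Y_{i'}.
\]
The matrix $\Sigma-I$ has zero diagonal, entries that sum to $2\beta$, and absolute row sums $O(A/Q)$. By the Neumann series, $K$ has absolute row sums $O(A/Q)$, and each of
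\[
\sum K_{ii'}-2\beta,\qquad\sum|K_{ii}|,\qquad\sum K_{ii'}^2,\qquad\log\det\Sigma
\]
is $O(A^2/Q)$. Also $\int\mathcal L^2\prod\phi=\det\{I-(\Sigma-I)^2\}^{-q/2}=O(1)$.

Substitute $Y_i=\tau_\lambda(X_i)$, and define $\ell_\alpha=\ell_\alpha(X_1,\dots,X_Q)$ by
\[
\log\mathcal L=\beta|\lambda|^2+\sum_{|\alpha|\le2m}\ell_\alpha\lambda^\alpha.
\]
Suppose that the $X_i$ are independent standard normal vectors. Then $\E\ell_\alpha=O(A^2/Q)$, because $\E\tau_\lambda(X)=\lambda$. Splitting the double sum into its diagonal, linear and degenerate parts gives $\Var\ell_\alpha=O(A^2/Q)$.

Let $\omega=\omega(X_1,\dots,X_Q)$ list the $\ell_\alpha$, the numbers $p_l/Q$ for $l\le m$, and the differences $\avg X_i^\alpha-\E X^\alpha$ for $|\alpha|\le m^2$. We measure $\omega$ in the maximum norm. For independent standard normal $X_i$ and every $p$,
\begin{equation}\label{eq:om}
\E\omega=O(A^m/Q),\qquad\|\omega\|_p=O(A^mQ^{-1/2}).
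\end{equation}

\emph{Step 3: a signed root.} With $Y_{Q+j}=-a_j\overline Y$, let
\[
f(\nu)=\frac1Q\sum_{i=1}^{Q+J}\lg(\nu^\top Y_i).
\]
If the coefficients of $f$ are close to those of $f_0(\nu)=\E\lg(\nu^\top X)=-|\nu|^2/2+\cdots$, then $f$ has a unique maximizer $\hat\nu$ in a fixed small ball. Put
\[
H(\nu)=-2\int_0^1(1-t)\nabla^2f\{\hat\nu+t(\nu-\hat\nu)\}\,dt,\qquad
z(\nu)=H(\nu)^{1/2}(\nu-\hat\nu),\qquad r=-z(0).
\]
The map $z$ is analytic in $\nu$ and in the coefficients of $f$, and it is injective on a fixed ball. Taylor's formula gives
\begin{equation}\label{eq:morse}
2f(\hat\nu)=|r|^2,\qquad 2f(\nu)=|r|^2-|z(\nu)|^2.
\end{equation}
When $Y_i=\tau_\lambda(X_i)$, the vector $\overline Y$ and the coefficients of $f$ are fixed polynomials in $(\lambda,\omega)$. At the origin they equal $0$ and the coefficients of $f_0$. Thus $r$ is analytic in $(\lambda,\omega)$, with $r=0$ and $\partial r/\partial\lambda=I$ at the origin. It has an analytic inverse $\lambda=\lambda(r,\omega)=O(|r|+|\omega|)$.

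\emph{Step 4: the density of the signed root.} Let $\zeta$ be standard normal in $\R^q$ and independent of $Y$. Define $\lambda$ and $X_1,\dots,X_Q$ by
\[
\sqrt Q\,z(\lambda)=\zeta,\qquad\tau_\lambda(X_i)=Y_i.
\]
Let $\mathcal E=\{\max|X_i|\le Q^{1/8},\ |\omega|\le Q^{-1/4}\}$. This set does not depend on $a$, because the bound on $p_l/Q$ holds automatically. We claim that, outside a negligible event, $\lambda$ and the $X_i$ are well defined and $(r,X_1,\dots,X_Q)$ lies in $\mathcal G=\{|r|\le Q^{-1/4}\}\times\mathcal E$.

Indeed, outside a negligible event,
\[
\max|Y_i|\le\log Q,\qquad|\zeta|\le\log Q,\qquad|\omega(Y_1,\dots,Y_Q)|\le Q^{-2/5}.
\]
For independent $Y_i$ this follows from \eqref{eq:om} and Gaussian tail bounds. It transfers to the true law because $\mathcal L$ is bounded in $L^2$. Then $r$, $\lambda$ and $X_i-Y_i$ are $O(Q^{-2/5})$. Passing from the $Y_i$ to the $X_i$ changes $\omega$ by $O\{AQ^{-2/5}(\log Q)^{m^2}\}$, which proves the claim.

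On the same event, the objective in \eqref{eq:W} is within $O(Q^{-9})$ of $Qf$ on $|\nu|\le Q^{-1/4}$, and it is negative on the boundary of this ball. By concavity,
\begin{equation}\label{eq:WR}
W=|R|^2+O(Q^{-9}),\qquad R=\sqrt Q\,r.
\end{equation}

The map $(r,X_1,\dots,X_Q)\mapsto(\zeta,Y)$ is injective on $\mathcal G$, since $z$ and $\tau_\lambda$ are injective there. The density of $(\zeta,Y)$ is $\phi(\zeta)\mathcal L\prod\phi(Y_i)$. On $\mathcal G$ we have $|\lambda|(1+|X_i|)=O(Q^{-1/8})$, so \eqref{eq:morse} gives
\[
\phi(\zeta)=\phi(R)e^{Qf(\lambda)}
=\phi(R)\prod_{i=1}^Q(1+\lambda^\top Y_i)\prod_{j=1}^J(1-a_j\lambda^\top\overline Y)\,\{1+O(Q^{-9})\}.
\]
Change variables three times: from $\zeta$ to $\lambda$ at fixed $Y$, from $Y_i$ to $X_i$ at fixed $\lambda$, and from $\lambda$ to $R$ at fixed $X_i$. In the second change, \eqref{eq:tr} absorbs the product over $i$. The density of $(R,X_1,\dots,X_Q)$ on $\mathcal G$ is therefore $\phi(R)\prod\phi(X_i)\,D(r,\omega)\{1+O(Q^{-9})\}$, where
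\begin{equation}\label{eq:D}
D=\det z'(\lambda)\,\det\frac{\partial\lambda}{\partial r}\;\prod_j(1-a_j\lambda^\top\overline Y)\,
\exp\Big(\beta\lambda^\top\lambda+\sum_\alpha\ell_\alpha\lambda^\alpha\Big).
\end{equation}
Here $z'$ is the derivative in $\nu$ with $f$ held fixed.

\emph{Step 5: expansion.} Regard $\beta$ and the $a_j$ displayed in \eqref{eq:D} as parameters. They are $O(A)$, while $\lambda$ and $\overline Y$ are $O(|r|+|\omega|)$. So $D$ is holomorphic and uniformly bounded on a complex polydisc of radius $cA^{-1/2}$ in $(r,\omega)$. By Cauchy's estimates, on $\mathcal G$,
\[
D=\sum_{|\alpha|\le7}D_\alpha(\omega)r^\alpha+O(A^4|r|^8).
\]
Expand $D_\alpha$ to first order in $\omega$, with a quadratic remainder. For independent standard normal $X_i$, \eqref{eq:om} then gives
\[
\overline D_\alpha:=\E\{D_\alpha(\omega)1_{\mathcal E}\}=D_\alpha(0)+O(A^{300}/Q),
\]
and $\overline D_\alpha$ is continuous in $a$. Let $C_l$ be the average of $\sum_{|\alpha|=2l}\overline D_\alpha r^\alpha$ over the unit sphere. Odd terms integrate to zero over balls, and the error in \eqref{eq:WR} changes probabilities by $O(Q^{-9/2})$. Hence
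\[
P(W\le x)=\sum_{l=0}^3C_lQ^{-l}\int_0^xy^lg(y)\,dy+O(A^4Q^{-4}).
\]
The integral equals $\mu_lG(x)-2g(x)\pi_l(x)$. The same formula holds for $P(|R|^2\le x)$, and letting $x\to\infty$ there shows that $\sum_lC_l\mu_lQ^{-l}=1+O(A^4Q^{-4})$. This is the asserted form.

\emph{Step 6: the coefficients.} It remains to compute $D(r,0)$. We neglect terms of degree at least $m-2$ in $\lambda$, and read expectations as formal power series in $u=|\lambda|^2$. At $\omega=0$, \eqref{eq:mom} gives $\overline Y=\lambda$ and $f(\nu)=\E\{(1+\lambda^\top X)\lg(\nu^\top X)\}$. So $\nabla f(\lambda)=0$, $\hat\nu=\lambda$, and
\[
|r|^2=2\E\{(1+\lambda^\top X)\log(1+\lambda^\top X)\}=:\Lambda(u)=u+\tfrac12u^2+u^3+\tfrac{15}4u^4+\cdots.
\]
By equivariance $r=(\Lambda/u)^{1/2}\lambda$, so that $\det(\partial r/\partial\lambda)=(\Lambda/u)^{(q-2)/2}\Lambda'$. Next,
\[
z'(\lambda)^2=-\nabla^2f(\lambda)=\E\{XX^\top/(1+\lambda^\top X)\}.
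\]
This matrix has the eigenvalue $\iota=1+3u+15u^2+105u^3+\cdots$ along $\lambda$. On the orthogonal complement it has the eigenvalue $1+u+3u^2+15u^3+\cdots=\Lambda'$. The two determinants in \eqref{eq:D} thus have the product $\iota^{1/2}(\Lambda')^{(q-3)/2}(\Lambda/u)^{(2-q)/2}$. Up to $O(u^4)$,
\begin{gather*}
\log\iota=3u+\tfrac{21}2u^2+69u^3,\qquad\log\Lambda'=u+\tfrac52u^2+\tfrac{37}3u^3,\\
\log(\Lambda/u)=\tfrac12u+\tfrac78u^2+\tfrac{79}{24}u^3.
\end{gather*}
The logarithm of the product is therefore $d_1u+d_2u^2+d_3u^3+O(u^4)$, with $d_l$ as in \eqref{eq:d}. The other factors of \eqref{eq:D} add $\beta u+\sum_j\log(1-a_ju)$. Consequently,
\[
\log D(r,0)=e_1u+e_2u^2+e_3u^3+O(u^4).
\]
Substituting $u=|r|^2-\frac12|r|^4-\frac12|r|^6+O(|r|^8)$ gives $D(r,0)=1+\sum_{l=1}^3c_l|r|^{2l}+O(|r|^8)$, as required.
\end{proof}

Since $\mathcal X$ contains three positive points, $\mathcal P\mapsto\sup_{\mathcal X}|g\mathcal P|$ is a norm on the span of $x,x^2,x^3$. Under the conditions of Proposition \ref{prop:fine}, there is thus a $c>0$ with
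\begin{equation}\label{eq:norm}
\Delta_n\ge c\sum_{l=1}^3|C_l|Q^{-l}-O(A^4Q^{-4}).
\end{equation}
In the same way, the main term of Proposition \ref{prop:coarse} has supremum of exact order $|\eta|+\xi$.

\begin{lemma}\label{lem}
If $k=1$, the sequence is admissible and $A\to\infty$, then $\liminf Q^2\Delta_n/A^2>0$.
\end{lemma}

\begin{proof}
By passing to subsequences, it is enough to treat two cases.

Suppose that $A>Q^{\epsilon_0}$. We have $A/Q\sim1/M+\sqrt{b_2}$, $|b_1|\le\sqrt{Jb_2}$ and $\xi=b_2$. With $\epsilon=\epsilon_0$, the remainder in Proposition \ref{prop:coarse} is $o(|\eta|+A^2/Q^2)$. If $\sqrt{Jb_2}\ge|B|/(4M)$, then $\xi\asymp A^2/Q^2$. Otherwise $A/Q\asymp1/M$ and $1/Q=o(1/M)$, so \eqref{eq:eta} gives $|\eta|\ge|B|/(3M)$ for large $n$. Both alternatives give the claim.

Suppose that $A\le Q^{\epsilon_0}$. If $|C_1|>Q^{-1/2}$, then \eqref{eq:norm} bounds $\Delta_n$ below by a multiple of $Q^{-3/2}$, which suffices. Otherwise $e_1=O(Q^{-1/2})$. By \eqref{eq:beta}, this implies $Q/M=O(1+|a|)$, so $|a|\asymp A$. Then $C_2=d_2-|a|^2/2+o(1)$ has exact order $A^2$, and \eqref{eq:norm} applies again.
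\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm:short}]
Here $1/N=o(1/M)$. For bounded $a$ we have $\eta\sim B/M$ and $\xi=O(N^{-2})$, so Proposition \ref{prop:coarse} gives (i). Since $A\ge Q/M\to\infty$, Lemma \ref{lem} gives (ii). For (iii), choose $a$ to solve $\eta=0$ with $b_1$ small. Then $b_1\sim B/(2M)$, so $a=Qb_1\sim Bn/(2M^2)$ is positive and admissible. Also $\xi=b_1^2=O(M^{-2})$, and Proposition \ref{prop:coarse} gives $\Delta_n=O(n^{-2/3})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
We first record two numerical facts. The inequality $2d_2>d_1^2$ is equivalent to $q^2-22q-72<0$. It holds for $q\le24$ and is strictly reversed for $q\ge25$. The inequality $a_*^3<3d_3$ is equivalent to $(13q+38)^3<2(217q+926)^2$. The ratio of the left side to the right side increases with $q$, and
\[
584^3=199176704<201603200=2\cdot10040^2,\qquad
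597^3=212776173>210412098=2\cdot10257^2.
\]
So this inequality holds for $q\le42$ and is strictly reversed for $q\ge43$.

\emph{Lower bounds.} For the moment, allow any fixed $J$ and any signs. Suppose that $\Delta_n=o(n^{-1})$ along a subsequence, and restrict to it. We have $A^2/Q^2\ge(1/Q+1/M)^2\ge4/n$, so Lemma \ref{lem} shows that $A$ is bounded. Hence $Q^2=O(n)$ and $\Delta_n=o(Q^{-2})$. Now \eqref{eq:norm} forces $C_1\to0$ and $C_2\to0$. It follows that
\begin{equation}\label{eq:forced}
e_1\to0,\qquad p_2\to a_*^2,\qquad C_3=d_3-p_3/3+o(1).
\end{equation}

If $J=1$ and $a\ge0$, then $a\to a_*$, and by \eqref{eq:beta} also $BQ/(2M)\to\beta_*\ne0$. This is impossible when $B\beta_*<0$, which proves the lower bound in (ii). When $B\beta_*>0$, it gives $M/M_*\to1$. Moreover $C_3\to d_3-a_*^3/3\ne0$, so \eqref{eq:norm} yields $\liminf n^{3/2}\Delta_n>0$ along the subsequence. No subsequence can therefore have $\Delta_n=o(n^{-3/2})$. This proves the lower bound and the last assertion in (i).

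\emph{Upper bounds.} Let $M\asymp n^{1/2}$ be such that $\liminf(d_1+\beta)>0$. For bounded $a$, the function $C_1=d_1+\beta-a+O(1/Q)$ is continuous. It has a positive zero $a=d_1+\beta+O(1/Q)$. For this $a$, Proposition \ref{prop:fine} gives an error $O(Q^{-2})=O(n^{-1})$. The condition on $\beta$ holds if $M/n^{1/2}$ tends to a large enough constant, so (ii) follows.

In case (i), take $M=\lfloor M_*\rfloor$. By \eqref{eq:beta}, $\beta=\beta_*+O(1/Q)$, so the zero is $a=a_*+O(1/Q)$. Then $e_1$, $e_2$ and $C_2$ are all $O(1/Q)$, and the error is $O(Q^{-3})=O(n^{-3/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}]
Let $q\le42$, and suppose that $\Delta_n=o(n^{-3/2})$ along a subsequence. By \eqref{eq:forced} and $|p_3|\le p_2^{3/2}$, we have $\liminf C_3\ge d_3-a_*^3/3>0$. Since $Q^2=O(n)$, this contradicts \eqref{eq:norm}.

For the upper bounds take $M=\lfloor n^{1/2}\rfloor$, so that $\beta\to B/2$. If $q\le42$, let $I=2$ and $a^\circ=(a_*,0)$. If $q\ge43$, let $I=3$ and $a^\circ=(a_*\cos\varphi,-a_*\sin\varphi,0)$. Here $\varphi\in(0,\pi/4)$ is chosen so that $\sum_j(a_j^\circ)^3=3d_3$, which is possible because $0<3d_3<a_*^3$. Put $t=d_1+B/2-\sum_ja^\circ_j$, and consider
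\[
a=\Big(a',\frac t{J-I},\dots,\frac t{J-I}\Big)\in\R^J,\qquad a'\in\R^I\text{ near }a^\circ.
\]
The last $J-I$ coordinates add $t$ to $p_1$, and $O(1/J)$ to $p_2$ and $p_3$. As $J,n\to\infty$, the vector $(c_1,\dots,c_I)$ therefore converges uniformly to a polynomial map $\Psi(a')$ with $\Psi(a^\circ)=0$. Up to sign, the Jacobian of $\Psi$ is the Vandermonde determinant of $a'$, which is nonzero at $a^\circ$. So $\Psi$ maps a compact neighborhood of $a^\circ$ homeomorphically onto a closed ball of some radius $\varrho$ about $0$.

Fix $J$ so large that, for all large $n$, the continuous map $(C_1,\dots,C_I)$ is within $\varrho$ of $\Psi$ on this neighborhood. By Brouwer's fixed point theorem, it has a zero there. At this zero, Proposition \ref{prop:fine} gives an error $O(Q^{-I-1})$. This is $O(n^{-3/2})$ for $I=2$ and $O(n^{-2})$ for $I=3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:over}]
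For $k\ge2$ we have $\xi\ge b_2+1/(8N)$. The remainder in Proposition \ref{prop:coarse} is then $o(|\eta|+\xi)$, so $\Delta_n\asymp|\eta|+\xi$. In particular, $\Delta_n$ is at least a multiple of $M/n$.

If $|b_1|\ge|B|/(4M)$, then \eqref{eq:eta} gives $b_2\ge b_1^2Q/(JN)$, which is at least a multiple of $k/M^2=1/(ML)$. Otherwise $|\eta|\ge|B|/(3M)-O(1/N)$, so $|\eta|+\xi$ is at least a multiple of $1/M$. This proves the inequality in (i). The bound $n^{-2/3}$ follows from $L\le M$. For $B>0$ and $M=2L\asymp n^{1/3}$, solve $\eta=0$ as in the proof of Theorem \ref{thm:short}. Then $a$ is positive and admissible, and $\xi=O(M^{-2}+N^{-1})=O(n^{-2/3})$.

If $L$ is fixed, then $k\asymp M$, so $b_1$ and $b_2$ are $o(1/M)$ and $v\to2/3$. By \eqref{eq:kappa}, up to $o(1/M+1/N)$,
\[
\eta=\frac BM+\frac{q+5}{3N},\qquad\xi=\frac1{6N}.
\]
Proposition \ref{prop:coarse} now gives the expansion in (ii). It shows that $\Delta_n=O(n^{-1/2})$ for $M\asymp n^{1/2}$, and (i) supplies the matching lower bound.
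\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.7pc\itemindent=-1.7pc\itemsep=0pt}
\item Barndorff-Nielsen, O. (1983). On a formula for the distribution of the maximum likelihood estimator. \emph{Biometrika} 70, 343--365.
\item Bickel, P. J. and Ghosh, J. K. (1990). A decomposition for the likelihood ratio statistic and the Bartlett correction: a Bayesian argument. \emph{Ann. Statist.} 18, 1070--1090.
\item Chen, J., Variyath, A. M. and Abraham, B. (2008). Adjusted empirical likelihood and its properties. \emph{J. Comput. Graph. Statist.} 17, 426--443.
\item DiCiccio, T., Hall, P. and Romano, J. (1991). Empirical likelihood is Bartlett-correctable. \emph{Ann. Statist.} 19, 1053--1061.
\item G\"otze, F. and Hipp, C. (1983). Asymptotic expansions for sums of weakly dependent random vectors. \emph{Z. Wahrsch. Verw. Gebiete} 64, 211--239.
\item G\"otze, F. and K\"unsch, H. R. (1996). Second-order correctness of the blockwise bootstrap for stationary observations. \emph{Ann. Statist.} 24, 1914--1933.
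\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Kitamura, Y. (1997). Empirical likelihood methods with weakly dependent processes. \emph{Ann. Statist.} 25, 2084--2102.
\item Lahiri, S. N. (2016). Higher order properties of block empirical likelihood methods. Slides on joint work with A. Chatterjee and D. Nordman, Institute for Mathematical Sciences, National University of Singapore.
\item Liu, Y. and Chen, J. (2010). Adjusted empirical likelihood with high-order precision. \emph{Ann. Statist.} 38, 1341--1362.
\item Moser, J. (1965). On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.} 120, 286--294.
\item Mykland, P. A. (1995). Dual likelihood. \emph{Ann. Statist.} 23, 396--421.
\item Nordman, D. J., Bunzel, H. and Lahiri, S. N. (2013). A nonstandard empirical likelihood for time series. \emph{Ann. Statist.} 41, 3050--3073.
\item Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. \emph{Biometrika} 75, 237--249.
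\item Sun, Y., Phillips, P. C. B. and Jin, S. (2008). Optimal bandwidth selection in heteroskedasticity-autocorrelation robust testing. \emph{Econometrica} 76, 175--194.
\item Tsao, M. (2004). Bounds on coverage probabilities of the empirical likelihood ratio confidence regions. \emph{Ann. Statist.} 32, 1215--1221.
\item Velasco, C. and Robinson, P. M. (2001). Edgeworth expansions for spectral density estimates and studentized sample mean. \emph{Econometric Theory} 17, 497--539.
\item Wang, G. and Polonik, W. (2019). Adjusted blockwise empirical likelihood ratio confidence region with proper finite sample coverage accuracy for weakly dependent data. arXiv:1912.07699, revised version.
\item Zhang, X. and Shao, X. (2014). Fixed-$b$ asymptotics for blockwise empirical likelihood. \emph{Statist. Sinica} 24, 1179--1194.
\item Zhang, X. and Shao, X. (2016). On the coverage bound problem of empirical likelihood methods for time series. \emph{J. R. Stat. Soc. Ser. B} 78, 395--421.
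\end{list}

\end{document}
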